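# Hybrid Probabilistic Programs without Separation: Complexity and Proof Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Probabilistic Programs (HPPs) combine probability intervals by means of a composition function. Dekhtyar, Dekhtyar and Subrahmanian showed that entailment for ground HPPs is in NP and that consequences have derivations of polynomial length. Their axioms include Separation, which says that lower and upper bounds are composed independently of each other. We show that this axiom cannot be dropped. First, we give a strategy that satisfies all of their other axioms, and for which entailment from facts of unbounded width is PSPACE-hard and can require exponentially long derivations. Then we study the operation $p+q-\gamma pq$, which for independent events is disjunction at $\gamma=1$ and exclusive-or at $\gamma=2$. For $\gamma>1$ it violates Separation and two of the axioms for disjunctions. For every rational $\gamma\in(1,2]$, entailment is PSPACE-complete even for facts with two atoms, and the worst-case derivation length for inputs of size $L$ is $2^{\Theta(L/\log L)}$.

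## 1 Introduction

Suppose that two independent events have probabilities $p$ and $q$, each known only to lie in an interval. At least one of them occurs with probability $p+q-pq$. This expression increases in both arguments, so lower bounds come from lower bounds and upper bounds from upper bounds. Exactly one of them occurs with probability $p+q-2pq$. Now either bound on the result may depend on all four given bounds.

Hybrid Probabilistic Programs [2] are logic programs whose connectives are interpreted by such rules, called *probabilistic strategies*. Dekhtyar, Dekhtyar and Subrahmanian [1] studied their complexity under the Separation axiom, which admits the first rule and excludes the second. They proved that entailment is in NP, and that it is polynomial for most standard strategies when heads have at most two atoms. They also gave a proof system $HGR_P$ in which every consequence has a derivation of quadratic length.

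Neither the models of a program nor the rules of $HGR_P$ mention Separation. One may therefore hope to extend these results to all commutative, associative and monotone strategies. We give two counterexamples.

First, we exhibit a disjunctive strategy that satisfies every axiom of [1] except Separation. Entailment for it is PSPACE-hard, and there are programs of size polynomial in $n$ with a consequence that needs $2^n$ lines. The strategy is discontinuous, and these programs have wide heads.

Second, we consider the strategies $\rho_\gamma$ given by $p+q-\gamma pq$, for rational $1<\gamma\le2$. They include exclusive-or and come arbitrarily close to the independence strategy of [1]. Besides Separation, they violate the Bottomline and Annihilator axioms. Entailment for them is polynomial for atomic heads, but PSPACE-complete already for two-atom facts. A program with $6n+2$ such facts can force $2^n$ lines, which is optimal up to a constant in the exponent.

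The bounds on $HGR_P$ are unconditional. For either example, no other proof system in the sense of [4] is polynomially bounded unless NP = PSPACE.

Section 2 recalls the framework and defines the strategies. Section 3 treats complexity, and Section 4 treats the length of derivations.

## 2 Background

The definitions in this section are those of [1], specialized to ground programs with one strategy.

### 2.1 Probabilistic Strategies

Let $\mathcal C[0,1]$ be the set of nonempty closed subintervals of $[0,1]$. An interval $[a,a]$ is a *point*.

**Definition 1** A *strategy* consists of a binary operation $c$ and a unary operation $md$ on $\mathcal C[0,1]$, where $c$ is commutative, associative and monotone under inclusion. It satisfies *Separation* if
$$c([a,b],[a',b'])=[c^1(a,a'),\,c^2(b,b')]$$
for some functions $c^1,c^2$. It is *disjunctive* if it satisfies the following axioms.

| Axiom | Requirement |
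|---|---|
| Bottomline | each end of $c(\mu,\nu)$ is at least the corresponding ends of $\mu$ and $\nu$ |
| Identity | $c(\mu,[0,0])=\mu$ |
| Annihilator | $c(\mu,[1,1])=[1,1]$ |
| Max. Interval | $md([a,b])=[0,b]$ |

Conjunctive strategies are the mirror images of disjunctive ones under $p\mapsto1-p$. All our results can be mirrored in this way.

**Example 1** Write $a\oplus a'=\min(1,a+a')$. The strategy $pt$ has $md([a,b])=[0,b]$ and
$$c([a,b],[a',b'])=\begin{cases}[a\oplus a',\,b\oplus b']&\text{if both are points, or one is }[0,0],\\ [a\oplus a',\,1]&\text{otherwise.}\end{cases}$$
It weakens the negative correlation strategy of [1] and agrees with it on points.

**Lemma 1** *$pt$ is a disjunctive strategy.*

**Proof.** Only monotonicity and associativity need an argument. If the first case applies to a pair of intervals, it applies to any subintervals of them. This gives monotonicity.

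Associativity is clear if one of the three arguments is $[0,0]$, or if all three are points. Otherwise, in either bracketing, an argument that is not a point is composed with an interval other than $[0,0]$. Both bracketings then give $[a\oplus a'\oplus a'',1]$. ∎

**Example 2** Fix a rational $\gamma\in[1,2]$ and put $p\circ q=p+q-\gamma pq$. Call $1-\gamma p$ the *bias* of $p$. Biases range over $[1-\gamma,1]$, and the bias of $p\circ q$ is the product of the biases of $p$ and $q$. Hence
$$c(\mu,\nu)=\{p\circ q: p\in\mu,\ q\in\nu\}$$
is commutative, associative and monotone, and it satisfies Identity.

Let $md(\mu)$ be the smallest interval containing every $p$ such that $p\circ q\in\mu$ for some $q$. This completes the definition of $\rho_\gamma$. Explicitly,
$$md([a,b])=\begin{cases}[0,b]&\text{if }b<2-\gamma,\\ [0,1]&\text{otherwise.}\end{cases}$$
Indeed, $p=0$ and $p=b$ are always possible, and $1\circ q$ ranges over $[2-\gamma,1]$. If $p\circ q<2-\gamma$, the product of the biases exceeds $(\gamma-1)^2$. Both biases are then positive, so $p\le p\circ q$. In particular, $md(\mu)=[0,1]$ whenever $\mu$ contains the point $1/\gamma$ of bias zero.

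The strategy $\rho_1$ is disjunction under independence. For $\gamma=k/(k-1)$, the operation describes two independent errors that are added modulo $k$, each being uniform over the nonzero residues when it occurs.

There are no other commutative and associative polynomial operations on $[0,1]$ with identity $0$. Associativity forces the degree $d$ in each variable to satisfy $d^2=d$, and $1\circ1\in[0,1]$ then forces $1\le\gamma\le2$.

### 2.2 Programs, Models and Derivations

We identify a basic formula with its nonempty set of atoms. We write $G\sqcup H$ for the union of two disjoint nonempty sets. A *program* is a finite set of clauses
$$U:\mu\leftarrow U_1:\mu_1\wedge\dots\wedge U_k:\mu_k$$
with rational endpoints. A clause with $k=0$ is a *fact*. The class $HPP_r$ consists of the programs whose heads have at most $r$ atoms, and $HPP_{r,0}$ of those among them that contain only facts.

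**Definition 2** A *model* of $P$ is a map $h$ from formulas to $\mathcal C[0,1]$ such that

1. $h(G\sqcup H)\subseteq c(h(G),h(H))$;
2. $h(G)\subseteq md(h(G\sqcup H))$;
3. for each clause of $P$, if $h(U_i)\subseteq\mu_i$ for all $i$, then $h(U)\subseteq\mu$.

The program is *consistent* if it has a model. It *entails* $F:\mu$ if $h(F)\subseteq\mu$ in every model.

The system $HGR_P$ has the axioms $\{A\}:[0,1]$ for atoms $A$, the clauses of $P$ as rules, and the following further rules:

- *Composition:* from $G:\mu$ and $H:\nu$ infer $G\sqcup H:c(\mu,\nu)$.
- *Decomposition:* from $G\sqcup H:\mu$ infer $G:md(\mu)$.
- *Clarification:* from $U:\mu$ and $U:\nu$ infer $U:\mu\cap\nu$.
- *Weakening:* from $U:\mu$ infer $U:\nu$ if $\mu\subseteq\nu$.

Its remaining rule, Exchange, permutes atoms and is invisible in our notation. All the rules are sound for our strategies.

## 3 Algorithms and Complexity

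We begin with an upper bound for $\rho_\gamma$. The lower bounds are reductions from the truth of quantified Boolean formulas with a CNF matrix, which is PSPACE-complete [3].

### 3.1 Complexity of Model Computation

**Algorithm Eval.**
Input: a set $Q$ of facts over $\rho_\gamma$ and a formula $U$.
Output: the intersection $h_Q(U)$ of $[0,1]$ with the following *terms*.

1. The interval $\mu$, for each fact $U:\mu$.
2. The interval $md(\mu)$, for each fact $W:\mu$ with $W\supsetneq U$.
3. The interval $c(h_Q(G),h_Q(H))$, for each partition $U=G\sqcup H$. Its arguments are computed recursively, and it is empty if one of them is.

The following theorem shows that this recursion suffices for all programs.

**Theorem 1** *For each rational $\gamma\in(1,2]$, entailment and consistency over $\rho_\gamma$ are in PSPACE. For $HPP_1$ they are solvable in polynomial time.*

**Proof.** By induction, every model $h$ of $Q$ satisfies $h(U)\subseteq h_Q(U)$. So $Q$ is inconsistent if some $h_Q(U)$ is empty. Otherwise we claim that $h_Q$ is a model.

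Only condition 2 needs proof. Let $h_Q(U)$ have upper end $b<2-\gamma$, and let $U'\subsetneq U$. We show $h_Q(U')\subseteq[0,b]$ by induction on $|U|$. If $b$ is the upper end of a term of type 1 or 2, then $[0,b]$ is a term for $U'$.

Otherwise $b$ comes from a partition $G\sqcup H$. The upper ends $b_G,b_H$ of the two parts satisfy $b_G\circ b_H\le b$, and so $b_G,b_H\le b$. By induction, $h_Q(U'\cap G)\subseteq[0,b_G]$ and $h_Q(U'\cap H)\subseteq[0,b_H]$, where an empty part is omitted. Since $\circ$ is increasing on $[0,1/\gamma]\supseteq[0,b]$, the claim follows.

For a general program, let $Q$ start as its set of facts. Repeatedly add the heads of clauses whose bodies $h_Q$ satisfies. After at most as many rounds as there are clauses, we find either an empty value or a model whose intervals contain those of every other model.

The recursion has depth at most $|U|$. The bias of each end of $h_Q(U)$ is a product of at most $|U|$ numbers, each of which is $1$, $1-\gamma$ or the bias of an input endpoint. Thus polynomial space suffices. In $HPP_1$, associativity makes $h_Q(U)$ the composition of the intervals of its atoms, which takes polynomial time to compute. ∎

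### 3.2 Complexity of Entailment for a Disjunctive Strategy

Under $pt$, two positive upper bounds can be added only when matching lower bounds are known on disjoint sets of atoms. We use this disjointness to test whether two branches of a quantified formula agree on their common variables.

Let $\Phi$ be a quantified CNF formula with variables $x_1,\dots,x_n$, in this order, where $n\ge2$. Write $x_j^+,x_j^-$ for the literals of $x_j$. We may assume that the universal variables have indices $1=i_1<\dots<i_K=n$, and that $x_j^+\vee x_j^-$ is a clause for every $j$. Put $i_0=0$.

We introduce *tokens* of $K+1$ kinds. Each token has a weight and a set of *needs*, which are literals or clauses.

- A *basic* token $\langle j,\sigma\rangle$ has weight $1/n$ and needs $x_j^\sigma$.
- For $1\le k\le K$, a *stage $k$* token is a tuple $\langle k,\tau,j,\sigma\rangle$ with $j\le i_k$, where $\sigma=\tau$ if $j=i_k$. Its weight is $2^{K-k}/i_k$. It needs $x_{i_k}^\tau$, $x_j^\sigma$, both literals of every universal variable after $x_{i_k}$, and every clause.

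Tokens of different kinds *conflict*. So do $\langle j,+\rangle$ and $\langle j,-\rangle$, and so do $\langle k,\tau,j,+\rangle$ and $\langle k,\tau',j,-\rangle$ when $j<i_k$. There are no other conflicts.

Create an atom for each conflicting pair, and an atom $(t,r)$ for each token $t$ and each need $r$ of $t$. Let $T_t$ be the set of atoms that mention $t$. For a literal $\ell$, let $X_\ell$ consist of all conflict atoms and all atoms $(t,r)$ in which $r$ is $\ell$ or a clause containing $\ell$. For a nonempty set $\Lambda$ of literals, put $X_\Lambda=\bigcup_{\ell\in\Lambda}X_\ell$.

Thus $T_t\subseteq X_\Lambda$ iff $\Lambda$ contains the literals and meets the clauses that $t$ needs. The sets of two distinct tokens are disjoint iff the tokens do not conflict.

A *packing* of $U$ is a family of tokens whose sets are pairwise disjoint subsets of $U$. Let $w(U)$ be the largest weight of a packing. Two packings are *disjoint* if they use disjoint sets of atoms.

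A basic packing has weight at most $1$, and a stage $k$ packing has weight at most $2^{K-k+1}$. Call a packing *full* if it attains its bound. A full packing contains or conflicts with every token.

**Definition 3** For $0\le k\le K$, a set $\Lambda$ of literals is a *$k$-set* if

1. it contains exactly one literal of each of $x_1,\dots,x_{i_k}$, and $\Phi$ is true when these variables are fixed accordingly;
2. it contains both literals of every later universal variable;
3. it meets every clause.

A set of literals is *regular* if it is a $k$-set for some $k$, or a nonempty partial assignment.

The $K$-sets are the satisfying assignments. A $0$-set exists only if $\Phi$ is true. The next lemma determines which regular sets can be combined.

**Lemma 2** *Let $\Lambda,\Lambda'$ be regular. Then $X_\Lambda$ and $X_{\Lambda'}$ have disjoint optimal packings iff*

(a) *$\Lambda,\Lambda'$ are partial assignments to disjoint sets of variables, or*

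(b) *for some $k\ge1$ they are $k$-sets that agree before $x_{i_k}$ and differ at $x_{i_k}$.*

*In these cases $\Lambda\cup\Lambda'$ is, respectively, a partial assignment or a $(k-1)$-set, and*
$$w(X_{\Lambda\cup\Lambda'})=w(X_\Lambda)+w(X_{\Lambda'}).$$

**Proof.** If $\Lambda$ is a partial assignment that misses a clause, only basic tokens are available. Its unique optimal packing consists of the tokens of its literals and has weight $|\Lambda|/n$. Every other partial assignment is a $K$-set.

Now let $\Lambda$ be a $k$-set, with literals $x_j^{s_j}$ for $j\le i_k$. No token of a stage below $k$ is available. If $k\ge1$, the available stage $k$ tokens are exactly the tokens $\langle k,s_{i_k},j,s_j\rangle$. They form a packing of weight $2^{K-k}$, which we call *canonical*. If $k=0$, the two stage $1$ tokens form a packing of weight $2^K$.

A packing that is basic or of a stage above $k$ has weight at most $2^{K-k}$, with equality only if it is full. Hence $w(X_\Lambda)=2^{K-k}$, and every optimal packing is canonical or full.

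Two disjoint nonempty packings have the same kind, and neither is full. If they are basic, we are in case (a). If they are canonical, the absence of conflicts means agreement before $x_{i_k}$, and the absence of a common token means disagreement at $x_{i_k}$. This is case (b).

Conversely, in these two cases the packings just named are disjoint. In case (b), the variables between $x_{i_{k-1}}$ and $x_{i_k}$ are existential, and their common values witness condition 1 for $\Lambda\cup\Lambda'$. The equation follows from the weights computed above. ∎

Put $\varepsilon=2^{-K-1}$, so that $\varepsilon w(U)\le1/2$ for all $U$. The program $P_\Phi$ has the facts
$$T_t:[\varepsilon\cdot\mathrm{weight}(t),\,1]\qquad\text{and}\qquad X_\ell:[\varepsilon/n,\,\varepsilon/n]$$
for all tokens $t$ and literals $\ell$. The query is $F:[0,1/2]$, where $F$ consists of the two atoms $(\langle1,\sigma\rangle,x_1^\sigma)$. For regular $\Lambda$, we have $F\subseteq X_\Lambda$ iff $\Lambda$ is a $0$-set.

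**Theorem 2** *Entailment over $pt$ is PSPACE-hard, even for consistent programs of facts and queries with two atoms.*

**Proof.** Let $b(U)$ be the least value of $\varepsilon w(X_\Lambda)$ over regular $\Lambda$ with $U\subseteq X_\Lambda$, or $1$ if there is no such $\Lambda$. We claim that $h(U)=[\varepsilon w(U),b(U)]$ is a model of $P_\Phi$.

The intervals are nonempty because $w$ is monotone, and the facts hold. Condition 2 holds because $b$ is monotone. The lower half of condition 1 holds because $w$ is superadditive on disjoint sets.

Since $b>0$, the upper half matters only when $h(G)$ and $h(H)$ are points. Then there are regular $\Lambda,\Lambda'$ with $G\subseteq X_\Lambda$, $H\subseteq X_{\Lambda'}$, $w(G)=w(X_\Lambda)$ and $w(H)=w(X_{\Lambda'})$. Optimal packings of $G$ and $H$ are disjoint, so Lemma 2 gives $b(G\sqcup H)\le b(G)+b(H)$. This proves the claim.

If $\Phi$ is false, then $b(F)=1$, and the query is not entailed.

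Suppose that $\Phi$ is true. Call $\Lambda$ *derived* if the point $\varepsilon w(X_\Lambda)$ is derivable for $X_\Lambda$. Single literals are derived. Let $\Lambda,\Lambda'$ be derived and satisfy (a) or (b). Partition $X_{\Lambda\cup\Lambda'}$ into $G\subseteq X_\Lambda$ and $H\subseteq X_{\Lambda'}$, so that each part contains its optimal packing.

Decomposition gives the upper bound $\varepsilon w(X_\Lambda)$ for $G$. Composing the facts of its packing with axioms for its other atoms gives the same lower bound. The same holds for $H$. Composing the two points shows that $\Lambda\cup\Lambda'$ is derived.

By (a), every satisfying assignment is derived. By (b) and downward induction on $k$, every assignment to $x_1,\dots,x_{i_k}$ under which $\Phi$ is true extends to a derived $k$-set. So some $0$-set is derived. Its value is $1/2$, and Decomposition yields the query. ∎

This argument decomposes derived formulas, as the model theory and $HGR_P$ allow. The fixpoint operator of [1] decomposes only heads, and for $pt$ it does not compute all consequences.

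### 3.3 Complexity of Entailment for Two-Atom Facts

Fix a rational $\gamma\in(1,2]$. The reduction for $\rho_\gamma$ passes through the following game.

**Definition 4** A *picking game* has disjoint *sites* $S_1,\dots,S_m$, each consisting of two *cells*, and a sequence of *pickers* $v_1,\dots,v_n$. Each picker has a set of cells and is existential or universal. A universal picker has exactly two cells, marked $+$ and $-$, and no other picker has them.

In turn, each picker takes one of its cells that is still free. Eve chooses for the existential pickers and Adam for the universal ones. Eve wins if every picker obtains a cell and exactly one cell of each site remains.

**Lemma 3** *Deciding whether Eve wins a picking game is PSPACE-hard.*

**Proof.** Take a quantified formula with $s$ variables and clauses $C_1,\dots,C_r$. Append universal variables $y_1,\dots,y_r$, and replace $C_k$ by
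$$C_k'=C_k\vee\neg y_k\vee y_1\vee\dots\vee y_{k-1}.$$
If $C_k$ is false, making only $y_k$ true falsifies $C_k'$. If all $C_k$ are true, then for all values of the $y_k$ the new clauses have *distinct* true literals. Use $\neg y_k$ when $y_k$ is false. Use a true literal of $C_k$ for the first true $y_k$. For each further true $y_k$, use the preceding true $y_j$.

Create a site $\{p_\ell,p'_\ell\}$ for every literal $\ell$. Each variable $x$ becomes a picker, with its own quantifier and the cells $p_x,p_{\neg x}$. Taking $p_\ell$ makes $\ell$ false. After these come $r+s$ existential pickers. The $k$-th, for $k\le r$, has the cells $p'_\ell$ with $\ell\in C'_k$. The other $s$ have all cells $p'_\ell$.

Eve wins a play iff these last pickers take exactly the cells $p'_\ell$ of the $r+s$ true literals. She can therefore win the game iff the original formula is true. ∎

**The graph.** Given a game, let $V$ consist of its cells, its pickers, *links* $u_0,\dots,u_m$ and one more vertex $z$. Join each picker to its cells, each cell of $S_j$ to $u_{j-1}$ and $u_j$, and $z$ to $u_0$ and $u_m$.

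We regard $z$ as a final universal picker. The two edges at a universal picker $v$ are written $e_v^+$ and $e_v^-$. Perfect matchings of a set refer to the subgraph it induces. The *leader* of a set is its earliest picker, if it has one.

**The intervals.** Let $K$ be the number of universal pickers, including $z$. The *rank* of a picker is one more than the number of universal pickers before it. Cells and links have rank $K+1$. Choose
$$1>\theta_1>\dots>\theta_{K+1}>0,$$
by default $\theta_k=1-k/(2K+2)$. Put $M=1/\theta_{K+1}$ and
$$I_k=[-\theta_k,1],\qquad A_k^+=[-1/\theta_{k+1},\,1],\qquad A_k^-=[-\theta_k,\,\theta_k/\theta_{k+1}].$$
These intervals lie in $[-M,M]$. Let $I(U)=I_k$, where $k$ is the least rank in $U$.

An interval containing $I_k$ is *$+$-tight* for $I_k$ if its upper end is $1$, and *$-$-tight* if its lower end is $-\theta_k$. It is *loose* if it is neither, that is, if it contains $tI_k$ for some $t>1$. The interval $A_k^\sigma$ is tight at the end $\sigma$ only.

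We use three properties of pointwise products of intervals.

- **(P1)** $I(G)I(H)=I(G\sqcup H)$.
- **(P2)** If $J\supseteq I_{k+1}$, then $A_k^\sigma J$ is $\sigma$-tight for $I_k$ iff $J=I_{k+1}$.
- **(P3)** If $l\le k$, then $A_k^\sigma I_l$ is loose for $I_l$.

The first is immediate. For (P2), write $J=[-a,b]$. The upper end of $A_k^+J$ is $\max(b,a/\theta_{k+1})$, and $A_k^-=-\theta_kA_k^+$. For (P3), note that $A_k^-$ contains a number greater than $1$, and that $A_k^+I_l$ contains $[-1/\theta_{k+1},\theta_l/\theta_{k+1}]$.

**The program.** Its atoms are the vertices. Put $\delta=(\gamma-1)\theta_{K+1}$. We write $U\triangleleft J$ for the annotated formula stating that the bias of $U$ lies in $\delta^{|U|}J$. In this notation Composition multiplies intervals, and the annotation $[0,1]$ becomes
$$D(U)=\delta^{-|U|}[1-\gamma,1]\supseteq[-M,M].$$

There is one fact $e\triangleleft\lambda(e)$ for each edge. Here $\lambda(e_v^\sigma)=A_k^\sigma$ if $v$ is universal of rank $k$, and $\lambda(e)=I(e)$ for every other edge. The query is $V\triangleleft I_1$.

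The next definition lets us treat models and derivations together.

**Definition 5** An *evaluation* is a map $f$ on the nonempty subsets of $V$ such that each $f(U)$ is the intersection of $D(U)$ with some of the *candidates* for $U$. The candidates are $\lambda(U)$, if $U$ is an edge, and the products $f(G)f(H)$ with $U=G\sqcup H$.

Tightness of $f(U)$ and of its candidates always refers to $I(U)$.

A universal picker $v\in U$ is *rigid in $U$* if no subset of $U$ with leader $v$ has two perfect matchings that use different edges at $v$. Rigidity passes to subsets that contain $v$.

**Lemma 4** *Let $f$ be an evaluation.*

(a) *$f(U)\supseteq I(U)$. In particular, $f(U)$ contains $0$ and $1$.*

(b) *If $U$ has no perfect matching, then $f(U)\supseteq[-M,M]$.*

(c) *Suppose that the leader $v$ of $U$ is universal of rank $k$ and rigid in $U$. If a perfect matching of $U$ uses $e_v^\sigma$, then $f(U)\supseteq A_k^\sigma$.*

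(d) *If $U=G\sqcup H$ and $f(G)f(H)$ is not loose, then both parts have perfect matchings. Moreover, no universal picker other than the leader of $U$ is rigid in its part.*

**Proof.** Each part is proved by induction on $|U|$. In (a)–(c), the required interval is contained in $D(U)$, and in $\lambda(U)$ if $U$ is an edge. So it suffices to examine products.

Part (a) follows from (P1). For (b), one part of any partition has no perfect matching, and the interval of the other part contains $1$.

For (c), let $v\in G$. If a part has no perfect matching, use (b). Otherwise a perfect matching of $G$ extends to one of $U$, and so it uses $e_v^\sigma$. Then $f(G)\supseteq A_k^\sigma$ and $1\in f(H)$.

For (d), neither $f(G)$ nor $f(H)$ is loose, by (P1). So both parts have perfect matchings, by (b). Suppose that a universal $v\in G$ of rank $k$ is rigid in $G$ and is not the leader of $U$.

If $v$ is the leader of $G$, then $I(H)=I(U)=I_l$ with $l\le k$. Now (c) and (P3) make the product loose. If $v$ is not the leader of $G$, then $G$ contains two pickers and is not an edge. By induction all its candidates are loose, and hence so is $f(G)$. Both cases are contradictions. ∎

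We also need the following observation.

> (∗) If $z\in U$ is not rigid in $U$, then $U$ contains every link and a cell of every site.

Indeed, the two matchings give a cycle through $z$ that avoids all other pickers. Such a cycle must pass through all links and sites.

A *position* is a set obtained from $V$ by deleting disjoint picker–cell edges, with their endpoints. A universal picker may be deleted only if all earlier pickers are. The position is *won* if Eve wins when the deleted pickers hold their cells and the others move in order.

If deleting some existential pickers with their cells from a position gives a won position, then the original position is won. Eve simply reserves those cells, which Adam cannot take.

**Lemma 5** *Let $f$ be an evaluation and $U$ a position with leader $v$.*

(i) *If $v$ is existential and $f(U)$ is $-$-tight, then $U$ is won.*

(ii) *If $v\ne z$ is universal and $f(U)$ is $\sigma$-tight, then $U\setminus e_v^\sigma$ is won.*

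(iii) *If $f(U)=I(U)$, then $U$ is won.*

**Proof.** We use induction on $|U|$. First let $v=z$ and $f(U)=I(U)$. By Lemma 4(b,c), $U$ has a perfect matching and $z$ is not rigid. By (∗), every site has a cell in $U$. The matching pairs the $m+1$ links with $z$ and the cells, so there are exactly $m$ cells. Thus $U$ is won.

Now let $v\ne z$, of rank $k$. Part (iii) follows from (i) and (ii). In those two parts, the tight end is attained by a candidate $f(R)f(U')$, where $U=R\sqcup U'$ and $z\in U'$.

By Lemma 4(d) and (∗), $U'$ contains all links, and $R$ is a union of disjoint picker–cell edges. A universal picker in $R$ is rigid there, since its cells have no other neighbours in $R$. By Lemma 4(d), it can only be $v$. In particular, $U'$ is a position.

(i) All pickers in $R$ are existential, so it suffices to show that $U'$ is won. The universal picker of rank $k$ lies in $U'$, so $I(U')=I_k$. As $1\in f(R)$, the interval $f(U')$ is $-$-tight. If the leader of $U'$ is existential, apply (i). Otherwise $v\in R$, and so $-\theta_k\in f(R)$. The $-$-tightness of the product then forces $f(U')$ to be $+$-tight too, and (iii) applies.

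(ii) If $v\notin R$, then $f(U')$ is $\sigma$-tight. By induction $U'\setminus e_v^\sigma$ is won, and hence so is $U\setminus e_v^\sigma$.

If $v\in R$, let $e_v^\tau$ be its edge there. Lemma 4(c) gives $f(R)\supseteq A_k^\tau$. As $1\in f(U')$, tightness forces $\tau=\sigma$. Also $I(U')=I_{k+1}$, so (P2) gives $f(U')=I(U')$. By (iii), $U'$ is won, and hence so is $U\setminus e_v^\sigma$. ∎

We can now settle the complexity of entailment.

**Theorem 3** *For every rational $\gamma\in(1,2]$, entailment over $\rho_\gamma$ is PSPACE-complete. Hardness holds for consistent programs in $HPP_{2,0}$ whose facts have endpoints of $O(\log N)$ bits, where $N$ is the number of atoms.*

**Proof.** Membership is Theorem 1. By Lemma 3, it suffices to show that the program above is consistent, and entails its query iff Eve wins.

Take the evaluation $f$ that uses all candidates. Its intervals contain bias zero, so condition 2 of Definition 2 is vacuous. Conditions 1 and 3 hold by construction. Thus $f$ defines a model. If the query is entailed, then $f(V)=I_1$, and Eve wins by Lemma 5.

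Conversely, we derive $U\triangleleft I(U)$ for every won position reached by moves in order, working backwards. If the leader is existential, compose the fact for a winning move with the result for the next position, and use (P1).

If the leader $v$ is universal of rank $k$, we can derive $U\setminus e_v^\sigma\triangleleft I_{k+1}$ for both $\sigma$. For $v\ne z$, this is the induction hypothesis. For $v=z$, the set $U$ is an even cycle, and we compose the other edges of its perfect matching through $e_z^\sigma$. By (P2), composing with the fact for $e_v^\sigma$ gives the $\sigma$-end of $I_k$. Clarification gives both ends. ∎

For exclusive-or, the hardness does not depend on exponentially fine precision in the answer.

**Corollary 1** *For consistent $HPP_{2,0}$ programs over $\rho_2$ with $N$ atoms, it is PSPACE-hard to compute the ends of the tightest entailed interval with additive error less than $1/(16N^2)$.*

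**Proof.** Take $\theta_k=\beta^k$ with $\beta=1-N^{-2}$. Then $\delta^N\ge\beta^{N^2}\ge1/4$. Up to sign, every end of $f(V)$ is an integer power of $\beta$. If Eve loses, some end therefore differs from that of $I_1$ by at least $1-\beta$. The corresponding probabilities differ by at least $\delta^N(1-\beta)/2\ge1/(8N^2)$. ∎

### 3.4 Complexity of the Consistency Problem

**Corollary 2** *Consistency is PSPACE-hard over $pt$. For every rational $\gamma\in(1,2]$, it is PSPACE-complete for $HPP_2$ over $\rho_\gamma$.*

**Proof.** Take a consistent program and a query $F:\mu$. For one of its atoms $A$, add the clauses $\{A\}:[0,0]\leftarrow F:\mu$ and $\{A\}:[1,1]\leftarrow F:\mu$. The models of the new program are the old models that do not satisfy the query. Apply Theorems 1–3. ∎

## 4 Length of Proofs

Under Separation, Theorem 8 of [1] provides derivations with $O(|P|^2+|F:\mu|)$ lines. The following result shows that no polynomial bound follows from the remaining axioms.

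**Theorem 4** *For every $n\ge2$ there is a consistent program of facts over $pt$, of size polynomial in $n$, with a derivable query all of whose $HGR_P$-derivations have at least $2^n$ lines.*

**Proof.** Let $\Phi$ have $n$ universal variables and only the clauses $x_j^+\vee x_j^-$. It is true, so the query of $P_\Phi$ is derivable. For each sign string $s$ of length $k$, there is exactly one $k$-set $\Lambda_s$ that begins with the literals given by $s$.

Consider a derivation. We label each line $U:[a,b]$ having $b<1$ with a regular $\Lambda$ such that
$$U\subseteq X_\Lambda\qquad\text{and}\qquad b\ge\varepsilon w(X_\Lambda)>0.$$
The fact for $X_\ell$ receives the label $\{\ell\}$. A line obtained by a rule other than Composition inherits the label of a premise with the least upper end.

If Composition produces $b<1$, both premises are points below $1$, since neither is $[0,0]$. The model in the proof of Theorem 2 shows that every line $G:[a',b']$ has $a'\le\varepsilon w(G)$. So a point premise on $G$ with label $\Lambda$ satisfies $w(G)=w(X_\Lambda)$. Lemma 2 therefore applies to the two labels, and we label the conclusion with their union.

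The last line is labelled with the $0$-set. By Lemma 2, the first line with label $\Lambda_s$, where $|s|<n$, has premises labelled $\Lambda_{s+}$ and $\Lambda_{s-}$. Hence all $2^n$ labels with $|s|=n$ occur. ∎

For $\rho_\gamma$, very sparse programs suffice, and the growth rate can be determined.

**Theorem 5** *Fix a rational $\gamma\in(1,2]$.*

1. *For every $n\ge1$ there is a consistent program over $\rho_\gamma$, with $4n+2$ atoms and $6n+2$ two-atom facts, that has a consequence requiring at least $2^n$ lines in $HGR_P$. Each atom occurs in at most four facts.*
2. *Among consistent programs and consequences of total bit size at most $L$, the worst-case length of a shortest derivation is $2^{\Theta(L/\log L)}$.*

**Proof.** (1) Take the game with $n$ sites and $n$ universal pickers, in which $v_i$ has the two cells of $S_i$. Eve wins every play, so the query of Section 3.3 is derivable.

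Given a derivation, let $f$ be the evaluation that uses all candidates for the sets occurring in it, and none for other sets. By induction, every line $U\triangleleft J$ satisfies $J\supseteq f(U)$. For Decomposition, this holds because the premise contains bias zero, so the conclusion is trivial. The other rules are immediate. Consequently $f(V)=I_1$.

Let $U$ be a position with leader $v\ne z$ and $f(U)=I(U)$. There are no existential pickers, so in the proof of Lemma 5(ii) we must have $R=e_v^\sigma$. That proof gives
$$f(U\setminus e_v^\sigma)=I(U\setminus e_v^\sigma)\qquad\text{for both }\sigma.$$
Thus $f(U)=I(U)\ne D(U)$ at all $2^n$ final positions. Each of them must occur in the derivation.

(2) The programs and queries in (1) have size $O(n\log n)$, which gives the lower bound. For the upper bound, follow Algorithm Eval. Each $h_Q(U)$ is an axiom interval or the intersection of at most two terms. It therefore costs $O(1)$ lines once the smaller sets have been treated.

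With $N$ atoms and $r$ clauses, all rounds together cost $O((r+1)2^N)$ lines. Finally, $N=O(L/\log L)$, since the atoms have distinct names. ∎

## 5 Conclusions

The short explanations that HPPs provide depend on the separate treatment of lower and upper bounds. Once the two interact, a derivation may have to examine the same atoms in exponentially many combinations. Table 1 summarizes the results. Its first row comes from [1], by mirroring the conjunctive independence strategy.

Table 1: Entailment and worst-case derivation length

| Strategy | Axioms that fail | $HPP_2$ | All HPPs | Lines |
|---|---|---|---|---|
| $\rho_1$ | none | polynomial | in NP | polynomial |
| $pt$ | Separation | not determined | PSPACE-hard | $2^{L^{\Omega(1)}}$ |
| $\rho_\gamma$, $1<\gamma\le2$ | Separation, Bottomline, Annihilator | PSPACE-complete | PSPACE-complete | $2^{\Theta(L/\log L)}$ |

The closest earlier work is [1]. We know of no earlier PSPACE-hardness result for ground HPP entailment, and of no superpolynomial lower bound for $HGR_P$. Hardness results for probabilistic logic programs [11], credal networks [10] and Boole's union problem [9] concern bounds over actual probability distributions. They do not address the compositional semantics used here.

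Several ingredients are classical. The multiplication of biases for exclusive-or is the piling-up lemma [5], and products of signed intervals come from interval arithmetic [6]. Separation corresponds to t-representability in the theory of interval-valued t-norms [7]. The device in Lemma 3, where variables consume literals that clauses later request, also appears in the PSPACE-hardness proof for online stochastic matching [8].

**Open question.** Is there a polynomial-time strategy that violates only Separation, and whose values stay of polynomial size, for which entailment is PSPACE-hard with heads of bounded width?
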